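# Return-Based Robust Satisficing MDPs: Optimal Approximation without Rectangularity

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust satisficing policy should reach a target return under the empirical transition kernel. Under any other kernel, it should fall short by at most a small multiple, the *fragility*, of the distance between the two kernels. Existing robust satisficing MDPs control violations of flow constraints rather than the return. This paper determines how well the return-based problem can be approximated when the distance is an arbitrary monotone norm of the displaced probability mass, such as the $L_1$ distance.

If the MDP has an absorbing zero-reward state, one conic program yields a stationary policy with the following guarantee for all $\alpha>1$ at once. After the gap between the nominal optimum and the target is enlarged by the factor $\alpha$, the fragility is at most $\alpha\ln\frac{\alpha}{\alpha-1}$ times the original optimum. The benchmark may even know the kernel, and improving any point of this curve is NP-hard. Likewise, the worst-case loss of the associated non-rectangular robust MDPs can be approximated within $e/(e-1)$ and no better. For arbitrary MDPs, a sequence of linear programs certifies the fragility of any stationary policy within a factor logarithmic in the horizon, which is again the optimal order.

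## 1. Introduction

The transition kernel of a Markov decision process (MDP) is usually estimated, and a policy that is optimal for the estimate can perform poorly under the true kernel. Robust MDPs (RMDPs) optimize the worst case over an ambiguity set (Iyengar, 2005; Nilim & El Ghaoui, 2005). The user must choose the radius of this set. The standard algorithms also require it to be rectangular, which lets the worst errors occur at all states simultaneously.

Robust satisficing (Long et al., 2023) replaces the radius by a target and minimizes the fragility of the outcome. Ruan et al. (2023) brought this idea to MDPs. Their robust satisficing MDP (RSMDP) is a conic program for any norm, but it minimizes the fragility of the flow constraints in the dual linear program. As Example 3.1 shows, the return of the resulting policy can be arbitrarily more fragile than necessary. Controlling the return itself means solving non-rectangular RMDPs for all radii with a single policy, and such problems are intractable even for one radius.

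In this paper, we show that the return-based problem nevertheless has good approximations, and we identify the best possible factors. Our contributions are the following.

(*i*). For MDPs with an absorbing zero-reward state, such as failure or termination, we derive a conic program whose stationary policy is within a constant factor of every policy, including policies chosen with knowledge of the kernel. For RMDPs, the ratio of worst-case losses is $e/(e-1)$, whatever the size, discount factor, radius and norm. If the zero-reward state is not absorbing, the guarantees degrade by an explicit term.

(*ii*). We prove that our entire trade-off between target and fragility is optimal unless P = NP.

(*iii*). With no assumption on the MDP, we evaluate any stationary policy in polynomial time, up to a logarithmic factor in the radius or the fragility, and we prove a matching lower bound. If deviations from the empirical kernel are observable, the method also computes a robust policy.

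Section 2 contains preliminaries. Section 3 presents the model, the conic program and its optimality. Section 4 treats arbitrary MDPs. Proofs are in Appendix A.

**Notations.** Inequalities, quotients, minima, the product $\circ$ and the positive part $[\cdot]_+$ act componentwise. We write $\mathbf e$ for the all-ones vector, $\mathbf e_s$ for a standard basis vector, and $\Delta^S$ for the probability simplex. A norm is *monotone* if $|x|\le|y|$ implies $\|x\|\le\|y\|$, and $\|\cdot\|_*$ is its dual. We set $0\ln(\cdot/0)=0$.

### Related Work

**Non-rectangular RMDPs.** For polytopic ambiguity sets, policy evaluation is strongly NP-hard (Wiesemann et al., 2013), and it is undecidable whether some policy meets a given threshold (Suilen & Pérez, 2026). Particular couplings remain tractable (Mannor et al., 2016; Goyal & Grand-Clément, 2023), but in full generality only rectangular sets admit dynamic programming (Grand-Clément et al., 2024). For general convex sets, Li et al. (2023) give an exponential-time method, and an efficient one whose error grows with a measure of non-rectangularity. Kumar et al. (2025) study $L_p$ balls small enough that all perturbed kernels remain non-negative. We know of no earlier polynomial-time method with a constant approximation ratio for arbitrary couplings and radii.

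**Interdiction.** Gutfraind et al. (2009) obtain the ratio $1-1/e$ for intercepting a *fixed* Markov chain on a given number of edges. This is close to a special case of nature's problem in Section 3, but it involves no policy optimization. Bertsimas et al. (2016) approximate randomized flow interdiction within factors that grow with the budget.

**Techniques.** Replacing coverage by a concave exponential surrogate is the idea of Poisson rounding (Dughmi et al., 2011). Our entropic objective is an instance of geometric programming duality (Duffin et al., 1967), and Cubuktepe et al. (2017) apply geometric programming to parametric MDPs. The repeated halving in Section 4 is in the spirit of greedy covering (Wolsey, 1982), although it uses no submodularity. Our lower bounds rest on Feige (1998), Ezra et al. (2024) and Raz & Safra (1997), together with a pruning argument in the style of Selman (1979).

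## 2. Preliminaries

An MDP has states $\mathcal S=\{1,\dots,S\}$, actions $\mathcal A=\{1,\dots,A\}$, rewards $r_{s,a}\in[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial distribution $d\in\Delta^S$. Let $H=1/(1-\gamma)$, let $\mathcal P$ be the set of all transition kernels, and let $\hat p\in\mathcal P$ be the empirical kernel.

Policies may be randomized and history-dependent. The expected discounted return is $J(\pi,p)$, and we write
$$\mathrm{Z_N}(p)=\max_\pi J(\pi,p),\qquad \hat Z=\mathrm{Z_N}(\hat p).$$
The same symbols apply to substochastic kernels, under which the process ends with the missing probability.

We use two standard facts (Puterman, 2014). First, if $\mathcal T$ is a monotone contraction, then every *supersolution* $v\ge\mathcal Tv$ dominates its fixed point. Second, for stationary $\pi$ and $p,p'\in\mathcal P$,
$$|J(\pi,p)-J(\pi,p')|\le H^2\max_{s,a}\ \mathbf e^\top[p_{s,a}-p'_{s,a}]_+. \tag{1}$$

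Let $\mathcal E=\{(s,a,s'):\hat p_{s,a,s'}>0\}$. Throughout, the distance and the ambiguity sets are
$$\ell(p)=\big\|[\hat p-p]_+\big\|,\qquad \mathcal F(B)=\{p\in\mathcal P:\ell(p)\le B\},$$
where $\|\cdot\|$ is an arbitrary monotone norm on $\mathbb R^{\mathcal E}$. Nature thus pays for the mass it removes and may place that mass anywhere.

Since $\|p_{s,a}-\hat p_{s,a}\|_1=2\mathbf e^\top[\hat p_{s,a}-p_{s,a}]_+$, this class contains $\|p-\hat p\|_1$ and every monotone norm of the row-wise $L_1$ distances. It therefore covers rectangular, budgeted, weighted and ellipsoidal couplings. It also contains the contamination model.

In statements about running time, all data, including $\gamma$, are rational and encoded in binary. The unit ball is given as a projection of a rational polyhedron, so that both $\|\cdot\|$ and $\|\cdot\|_*$ have linear programming representations.

For a target $\tau\le\hat Z$ and weights $w\ge0$, the RSMDP of Ruan et al. (2023) is
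$$\min_{u,k\ge0}\Big\{w^\top k:\ r^\top u\ge\tau,\ \ \sum_a u_{s,a}-\gamma\sum_{s',a}p_{s',a,s}u_{s',a}-d_s\le k_s\ell(p)\ \ \forall p\in\mathcal P,\ s\in\mathcal S\Big\}. \tag{2}$$
Its policy is obtained by normalizing $u$.

## 3. Return-Based Robust Satisficing MDPs

### 3.1. Model

Applying the criterion of Long et al. (2023) to the return, we define the fragility of a policy and the optimal fragility by
$$\kappa_\tau(\pi)=\inf\{k\ge0: J(\pi,p)\ge\tau-k\,\ell(p)\ \ \forall p\in\mathcal P\},\qquad \kappa_\tau^\star=\inf_\pi\kappa_\tau(\pi).$$
Our guarantees hold against a stronger benchmark, a *clairvoyant* who sees the kernel before choosing a policy:
$$\underline\kappa_\tau=\inf\{k\ge0:\mathrm{Z_N}(p)\ge\tau-k\,\ell(p)\ \ \forall p\in\mathcal P\}\ \le\ \kappa^\star_\tau .$$
The policy of (2) can be far from attaining $\kappa^\star_\tau$.

**Example 3.1.** The process starts in state $0$, where action $i\in\{1,\dots,n\}$ leads to state $i$ and then to an absorbing state $z$. State $1$ pays $1$, states $2,\dots,n$ pay $1-1/n$, and the other states pay nothing. Let $\ell(p)=\|p-\hat p\|_1$, $w=\mathbf e$ and $\tau=\gamma(1-1/n)$.

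Redirecting the row $(0,i)$ to $z$ shows that $\sum_a u_{i,a}\le 2k_i$ in (2). Hence the optimal value is $\tau/2$, and it is attained only if all reward is collected in state $1$. The resulting policy plays action $1$ with probability at least $1-1/n$, so its fragility is at least $\gamma(n-2)/(2n)$. The uniform policy has fragility at most $\gamma/(2n)$.

The rest of this section uses the following assumption.

**Assumption 3.2.** Some state $z$ has $r_{z,a}=0$ for all $a$. We let $c$ be the distance $\ell$ of the kernel obtained from $\hat p$ by making $z$ absorbing.

If $z$ is a failure or terminal state, then $c=0$. If rewards depend only on the state, as in the three applications of Ruan et al. (2023), the assumption holds after subtracting the smallest reward and shifting the target accordingly. For the $L_1$ distance we always have $c\le2A$.

### 3.2. Conic Approximation

Let $\mathcal X$ be the polytope of non-negative vectors $x=(h,g,f,u)\in\mathbb R^S\times\mathbb R^{S\cdot A}\times\mathbb R^{\mathcal E}\times\mathbb R^{S\cdot A}$ such that
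$$u_{s,a}=g_{s,a}+\sum_{s'}f_{s,a,s'}\le H^2,\qquad \sum_a u_{s,a}=h_s+\sum_{s',a}f_{s',a,s}, \tag{3}$$
with $h_s=0$ if $d_s=0$ and $g_{s,a}=0$ if $r_{s,a}=0$.

Flow enters through $h$, travels along $f$ and leaves through $g$. In contrast to (2), it represents probability *weighted by the reward still to be collected*. Define the continuous concave function
$$F(x)=\sum_s h_s\Big(1+\ln\frac{d_s}{h_s}\Big)+\sum_{s,a}g_{s,a}\ln\frac{r_{s,a}u_{s,a}}{g_{s,a}}+\sum_{(s,a,s')\in\mathcal E}f_{s,a,s'}\ln\frac{\gamma\hat p_{s,a,s'}u_{s,a}}{f_{s,a,s'}}.$$
Let $\pi^x_{s,a}=u_{s,a}/\sum_{a'}u_{s,a'}$, with an arbitrary choice where the denominator vanishes. We propose the exponential cone program
$$k^\circ=\min\big\{k:\ \|f/\hat p\|_*\le k,\ \ F(x)+ck\ge\tau,\ \ x\in\mathcal X\big\}. \tag{4}$$

**Theorem 3.3.** *Let Assumption 3.2 hold, let $\tau\le\hat Z$, and put $\beta(\alpha)=\alpha\ln\frac{\alpha}{\alpha-1}$.*

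*(i) Problem (4) is feasible, and $k^\circ\le\underline\kappa_\tau\le\kappa^\star_\tau$.*

*(ii) Every feasible $(x,k)$ satisfies*
$$J(\pi^x,p)\ \ge\ \hat Z-\alpha\,(\hat Z-\tau+ck)-\beta(\alpha)\,k\,\ell(p)\qquad\forall p\in\mathcal P,\ \forall\alpha>1.$$

*(iii) For any $\eta>0$, a pair $(x,k)$ with $k\le k^\circ+\eta$ that is feasible for the target $\tau-\eta$ can be computed in time polynomial in the input size and $\log(1/\eta)$.*

The policy does not depend on $\alpha$. When $c=0$, the choice $\alpha=e/(e-1)$ makes both factors equal to $e/(e-1)\approx1.582$. Enlarging the gap $\hat Z-\tau$ by only 10% costs a factor below $2.64$ in fragility.

Ruan et al. (2023, Appendix E) ask how RMDP values indicate the range of targets. Let $R(B)$ be the optimal RMDP value over $\mathcal F(B)$. If a policy has fragility at most $k$, then $R(B)\ge\tau-kB$ for all $B$. Conversely, this inequality implies $\underline\kappa_\tau\le k$. Hence every line below the RMDP value curve is attained by one stationary policy, in the approximate sense of Theorem 3.3.

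The same construction applies to a fixed radius.

**Theorem 3.4.** *Let Assumption 3.2 hold, let $B>0$ and $B'>c$, and let $x$ maximize $F(x)-(B'-c)\|f/\hat p\|_*$ over $\mathcal X$. Then*
$$\hat Z-\min_{p\in\mathcal F(B)}J(\pi^x,p)\ \le\ \frac{\hat Z-\min_{p\in\mathcal F(B')}\mathrm{Z_N}(p)}{1-e^{-(B'-c)/B}}.$$
*A stationary policy satisfying this bound up to an additive $\eta$ can be computed in time polynomial in the input size and $\log(1/\eta)$.*

We call the left-hand side the *worst-case loss* of the policy. For $c=0$ and $B'=B$, the ratio is $e/(e-1)$. Thus memory, unlimited computation and knowledge of the kernel together reduce the worst-case loss by at most this factor.

For the global $L_1$ ball and state-dependent rewards, no absorbing state is needed. If $B>2A$, the ratio is at most $1/(1-e^{-(1-2A/B)})$. This is close to $e/(e-1)$ once the average radius per row is large compared with $1/S$.

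### 3.3. Optimality

In the next result, an algorithm may output a policy in any form from which the distribution of the first action can be computed in polynomial time.

**Theorem 3.5.** *Fix $\alpha>1$, $0\le\beta<\beta(\alpha)$, $1\le\rho<e/(e-1)$ and $\theta>0$. Unless P = NP, none of the following can be done in polynomial time, even if $c=0$ and $\ell$ is a monotone polyhedral norm of the row-wise $L_1$ distances.*

*(i) Given $(\tau,k)$ with $\kappa^\star_\tau\le k$, find $\pi$ with $J(\pi,p)\ge\hat Z-\alpha(\hat Z-\tau)-\beta k\,\ell(p)$ for all $p\in\mathcal P$.*

*(ii) Find a policy whose worst-case loss over $\mathcal F(1)$ is at most $\rho$ times the optimum.*

*(iii) Find a policy whose worst-case return over $\mathcal F(1)$ is at least $\theta$ times the optimum.*

Part (iii) explains why Theorem 3.4 measures the loss and not the return.

## 4. Sequential Linear Programming Method

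We now drop Assumption 3.2. Nature may then have to build a region of low value and also steer the process into it. We search for the value $m$ of this region and treat every redirected transition as leading to that value.

Fix a stationary policy $\pi$, a radius $B>0$ and a tolerance $\eta\in(0,H]$. Let
$$T=\lceil\log_2(3H^2/\eta)\rceil .$$
For $m\in[0,H]$ and a non-negative array $q$, put
$$r^m_s=\sum_a\pi_{s,a}r_{s,a}-(1-\gamma)m,\qquad (P_qv)_s=\gamma\sum_{a,s'}\pi_{s,a}q_{s,a,s'}v_{s'}.$$
For $0\le q\le\hat p$, let $V^m(q)$ be the fixed point of $v=[r^m+P_qv]_+$. It is the least solution of
$$v\ge0,\qquad v\ge r^m+P_qv, \tag{5}$$
so it can be computed by linear programming. It is at most $H\mathbf e$, non-decreasing in $q$ and non-increasing in $m$.

Given $q$, $v=V^m(q)$ and $b\in\Delta^S$, the basic step is the linear program
$$\min_{w,\xi}\big\{b^\top w:\ w\ge r^m+P_qw-P_\xi v,\ \ w\ge0,\ \ 0\le\xi\le q,\ \ \|\xi\|\le B\big\}. \tag{6}$$
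Its dual has flow inequalities as in (2), with perturbations weighted by the current values $v$.

**Algorithm 1** Sequential Linear Programming

*Subroutine* $\mathrm{Thin}(m,b)$. Set $q\leftarrow\hat p$ and repeat the following $T$ times: compute $v=V^m(q)$, solve (6), and replace $q$ by $q-\xi$ rounded down to multiples of $B/(2T\|\mathbf e\|)$. Return the final $q$ and the largest optimal value $\lambda$ of the $T$ programs.

1. Set $\underline m\leftarrow0$, $\overline m\leftarrow H$ and $(\bar s,\bar q)\leftarrow(1,\hat p)$.
2. Repeat $T$ times: let $m=(\underline m+\overline m)/2$ and run $\mathrm{Thin}(m,\mathbf e_s)$ for every $s$.
   - If the call for some $s$ returns $(q,0)$, set $\overline m\leftarrow m$ and $(\bar s,\bar q)\leftarrow(s,q)$.
   - Otherwise set $\underline m\leftarrow m$.
3. Compute $(q,\lambda)\leftarrow\mathrm{Thin}(\underline m,d)$.

**Output:** $L=\underline m+\lambda$, and the kernel $p^\dagger$ obtained from $\min(q,\bar q)$ by sending all missing mass to $\bar s$.

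**Theorem 4.1.** *For every MDP and every stationary policy $\pi$, Algorithm 1 runs in time polynomial in the input size and $\log(1/\eta)$. Its output satisfies*
$$\ell(p^\dagger)\le(2T+1)B,\qquad J(\pi,p^\dagger)-\eta\ \le\ L\ \le\ \min_{p\in\mathcal F(B)}J(\pi,p).$$

Thus $L$ is a certified worst-case return at radius $B$. The kernel $p^\dagger$ shows that no guarantee above $L+\eta$ holds at a logarithmically larger radius.

**Corollary 4.2.** *For $\tau\le J(\pi,\hat p)$, one can compute in time polynomial in the input size and $\log(1/\eta)$ a number $k$ with*
$$\kappa_{\tau-\eta}(\pi)\le k\le(4T+2)\,\kappa_\tau(\pi).$$

### 4.1. Policy Optimization with Observable Deviations

Under a kernel $p$, regard each transition as drawn either from $\min(p,\hat p)$ or from $[p-\hat p]_+$. In the second case, call it a *deviation*. If $\hat p$ is deterministic, deviations can be read off the trajectory.

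**Theorem 4.3.** *Suppose that the agent observes deviations. For every MDP, one can compute in time polynomial in the input size and $\log(1/\eta)$ a finite-memory policy $\pi$ with*
$$\min_{p\in\mathcal F(B)}J(\pi,p)\ \ge\ \min_{p\in\mathcal F((2T+1)B)}\mathrm{Z_N}(p)-\eta .$$

### 4.2. Optimality

When $\eta$ is a fixed fraction of $H$, the factors above are $\mathcal O(1+\log H)$. For policy evaluation, this order cannot be improved.

**Theorem 4.4.** *There is a constant $\rho_0>0$ such that, unless P = NP, neither the factor $2T+1$ in Theorem 4.1 nor the factor $4T+2$ in Corollary 4.2 can be replaced by $\rho_0\ln H$. This holds with one action, $\eta=H/8$ and $H$ polynomial in $S$.*

These hard instances satisfy Assumption 3.2. Hence, unless P = NP, no efficiently computable $k^\circ$ satisfies parts (i) and (ii) of Theorem 3.3 with the term $ck$ omitted.

## 5. Conclusion and Future Work

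Robust satisficing can be applied to the return of an MDP without assuming rectangularity. With a failure state, the exact price of tractability is the curve $\beta(\alpha)$, and stationary policies attain it. In arbitrary MDPs, the price of certifying a stationary policy is logarithmic in the horizon. The main remaining question is policy optimization when nature has no cheap failure state and deviations are hidden.

## A. Technical Results and Proofs

### A.1. Proofs of Results in Section 3

For $y\in\mathbb R_+^{\mathcal E}$, let $q^y=\hat p\circ e^{-y}$, which is a substochastic kernel.

**Lemma A.1.** *For every $y\ge0$:*

*(i) $J(\pi^x,q^y)\ge F(x)-f^\top y$ for all $x\in\mathcal X$;*

*(ii) $\max_{x\in\mathcal X}\{F(x)-f^\top y\}=\mathrm{Z_N}(q^y)$.*

**Proof.** (i) Add $\zeta>0$ to all rewards, and let $v>0$ be the resulting value function of $\pi^x$ under $q^y$. Put $U_s=\sum_au_{s,a}$. If $U_s>0$, dropping non-negative terms from the Bellman equation gives
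$$v_s\ge\sum_{a:\,g_{s,a}>0}\frac{g_{s,a}}{U_s}\cdot\frac{r_{s,a}u_{s,a}}{g_{s,a}}+\sum_{a,s':\,f_{s,a,s'}>0}\frac{f_{s,a,s'}}{U_s}\cdot\frac{\gamma q^y_{s,a,s'}u_{s,a}v_{s'}}{f_{s,a,s'}}.$$
By (3), the weights $g_{s,a}/U_s$ and $f_{s,a,s'}/U_s$ sum to one. Jensen's inequality yields
$$U_s\ln v_s\ge\sum_ag_{s,a}\ln\frac{r_{s,a}u_{s,a}}{g_{s,a}}+\sum_{a,s'}f_{s,a,s'}\Big(\ln\frac{\gamma\hat p_{s,a,s'}u_{s,a}}{f_{s,a,s'}}-y_{s,a,s'}+\ln v_{s'}\Big).$$
This also holds when $U_s=0$. Summing over $s$ and using flow conservation, we obtain
$$\sum_sh_s\Big(1+\ln\frac{d_sv_s}{h_s}\Big)\ge F(x)-f^\top y.$$
Since $1+\ln t\le t$, the left-hand side is at most $d^\top v$. Now let $\zeta\to0$.

(ii) Part (i) gives "$\le$". Conversely, let $v$ be the optimal value function for $q^y$, and let $\mu$ be the discounted occupancy measure of an optimal deterministic policy. Set
$$h_s=d_sv_s,\quad g_{s,a}=\mu_{s,a}r_{s,a},\quad f_{s,a,s'}=\gamma\mu_{s,a}q^y_{s,a,s'}v_{s'},\quad u_{s,a}=\mu_{s,a}v_s.$$
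The Bellman equation and the balance equations of $\mu$ give (3). States with $v_s=0$ carry no flow. Over the remaining states,
$$F(x)-f^\top y=\sum_sh_s+\sum_s\Big(U_s-h_s-\sum_{s',a}f_{s',a,s}\Big)\ln v_s=d^\top v.\qquad\square$$

**Lemma A.2.** *Let $p\in\mathcal P$, $\epsilon=[\hat p-p]_+/\hat p$ and $C>0$. Every policy $\pi$ satisfies*
$$\hat Z-J(\pi,p)\le\frac{\hat Z-J(\pi,q^{C\epsilon})}{1-e^{-C}}.$$

**Proof.** Let $\mathbb E$ be the expectation under $(\pi,\hat p)$. Write $\sigma_j=(S_j,A_j,S_{j+1})$, $R_t=\gamma^tr_{S_t,A_t}\ge0$ and $Y_t=\sum_{j<t}\epsilon_{\sigma_j}$. Since $p\ge\hat p\circ(\mathbf e-\epsilon)$, comparing the probabilities of histories gives
$$J(\pi,p)\ge\mathbb E\sum_tR_t\prod_{j<t}(1-\epsilon_{\sigma_j}),\qquad J(\pi,q^{C\epsilon})=\mathbb E\sum_tR_te^{-CY_t}.$$
By the union bound and the concavity of $Y\mapsto1-e^{-CY}$,
$$1-\prod_{j<t}(1-\epsilon_{\sigma_j})\le\min\{1,Y_t\}\le\frac{1-e^{-CY_t}}{1-e^{-C}}.$$
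Hence $J(\pi,\hat p)-J(\pi,p)\le\big(J(\pi,\hat p)-J(\pi,q^{C\epsilon})\big)/(1-e^{-C})$. The claim follows because $\hat Z-J(\pi,\hat p)\ge0$ and $1/(1-e^{-C})\ge1$. □

**Lemma A.3.** *Under Assumption 3.2, for every $y\ge0$ there is $p^y\in\mathcal P$ with $\mathrm{Z_N}(p^y)\le\mathrm{Z_N}(q^y)$ and $\ell(p^y)\le\|\hat p\circ y\|+c$.*

**Proof.** Make $z$ absorbing, and in all other rows of $q^y$ send the missing mass to $z$. The bound on $\ell(p^y)$ follows from $1-e^{-t}\le t$, monotonicity of the norm and the triangle inequality. Now take the optimal value function of $q^y$ and set its entry at $z$ to zero. This vector is a supersolution of the Bellman optimality equation for $p^y$. □

**Proof of Theorem 3.3.** (i) By (1), $k=\underline\kappa_\tau$ is finite. For $f\ge0$, monotonicity of the norm shows that $\inf_{y\ge0}\{k\|\hat p\circ y\|-f^\top y\}$ equals $0$ if $\|f/\hat p\|_*\le k$, and $-\infty$ otherwise.

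The minimax theorem for a continuous concave–convex function with one compact domain (Sion, 1958) and Lemma A.1(ii) therefore give
$$G(k):=\max\{F(x):x\in\mathcal X,\ \|f/\hat p\|_*\le k\}=\inf_{y\ge0}\big\{\mathrm{Z_N}(q^y)+k\|\hat p\circ y\|\big\}.$$
By Lemma A.3 and the definition of $\underline\kappa_\tau$,
$$\mathrm{Z_N}(q^y)\ge\mathrm{Z_N}(p^y)\ge\tau-k\|\hat p\circ y\|-ck.$$
Thus $G(k)\ge\tau-ck$, and $k$ is feasible in (4).

(ii) Take $C=\ln\frac\alpha{\alpha-1}$, so that $1/(1-e^{-C})=\alpha$. With $\epsilon$ as in Lemma A.2, we have $f^\top\epsilon=(f/\hat p)^\top[\hat p-p]_+\le k\ell(p)$. Lemma A.1(i) gives
$$J(\pi^x,q^{C\epsilon})\ge\tau-ck-Ck\,\ell(p).$$
Lemma A.2 completes the argument, since $\alpha C=\beta(\alpha)$.

(iii) For rational $k$, the value $G(k)$ is the maximum of $F$ over a non-empty rational polytope with a linear programming representation of polynomial size. Replace each term $t\ln(t'/t)$ of $F$ by $(t+\zeta)\ln\frac{t'+\zeta}{t+\zeta}$. For a suitable $\zeta>0$ of polynomial bit length, this changes $F$ by at most $\eta/4$ on $\mathcal X$. The new function is concave and smooth, with a Lipschitz constant of polynomial bit length.

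The ellipsoid method (Grötschel et al., 1988) therefore finds in polynomial time a point of the polytope with $F(x)\ge G(k)-\eta/2-\eta/4$. Evaluate $F(x)$ from below to accuracy $\eta/4$, and accept $k$ if this estimate is at least $\tau-\eta-ck$. Every accepted pair is feasible for the target $\tau-\eta$, and every $k\ge k^\circ$ is accepted. Since $k^\circ\le H^2\|\mathbf e/\hat p\|_*$, bisection on $k$ gives the claim. □

**Proof of Theorem 3.4.** Let $\mathcal Y=\{y\ge0:\|\hat p\circ y\|\le B'-c\}$. The minimax theorem and Lemmas A.1(ii) and A.3 give
$$F(x)-(B'-c)\|f/\hat p\|_*=\min_{y\in\mathcal Y}\mathrm{Z_N}(q^y)\ge\min_{p\in\mathcal F(B')}\mathrm{Z_N}(p).$$
For $p\in\mathcal F(B)$ and $C=(B'-c)/B$, we have $C\epsilon\in\mathcal Y$. By Lemma A.1(i), $J(\pi^x,q^{C\epsilon})$ is then at least the left-hand side. Now apply Lemma A.2. The running time follows as in the previous proof. □

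Both lower bounds use the following construction.

**The coverage gadget.** Let $W_1,\dots,W_M$ be subsets of a finite universe, and let $K$ be a positive integer. For $I\subseteq\{1,\dots,M\}$, let $\mathrm{cov}(I)$ be the fraction of elements that lie in $\bigcup_{j\in I}W_j$.

The gadget has a state $(i,j)$ for each element $i$ and each $j\le M$. It is entered at $(i,1)$ with $i$ uniform. Under $\hat p$, every action moves $(i,j)$ to $(i,j+1)$, and moves $(i,M)$ to an exit state $\omega$. The *group* $\mathcal G_j$ consists of the transitions out of the states $(i,j)$ with $i\in W_j$. Put
$$N(\delta)=\frac1K\sum_j\max_{\sigma\in\mathcal G_j}|\delta_\sigma|,$$
where an empty maximum is zero.

Transitions of the MDP that belong to no group are called *protected*, and $D(\delta)$ is the sum of $|\delta_\sigma|$ over them. For $p\in\mathcal P$ and $\delta=[\hat p-p]_+$, we use two facts.

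- **(G1)** Resetting all protected rows to $\hat p$ changes the return of a stationary policy by at most $H^2D(\delta)$. This follows from (1).
- **(G2)** Let $I$ contain each $j$ independently with probability $\max_{\sigma\in\mathcal G_j}\delta_\sigma$, so that $\mathbb E|I|=KN(\delta)$. After the reset, a process entering the gadget reaches $\omega$ along its nominal path with probability at least $1-\mathbb E\,\mathrm{cov}(I)$. Indeed, the path of $i$ survives with probability at least $\prod_{j:\,i\in W_j}(1-\max_{\sigma\in\mathcal G_j}\delta_\sigma)$, which is the probability that $I$ leaves $i$ uncovered.

**Proof of Theorem 3.5.** We use the following extension of the theorem of Feige (1998), due to Ezra et al. (2024, Proposition 3.2). For all $t_0>1$ and $\varepsilon\in(0,1/e)$, there is a polynomial-time map from Boolean formulas to set systems with an integer $K$ such that:

- if the formula is satisfiable, some $K$ sets cover the universe (a *yes-system*);
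- otherwise, $\mathrm{cov}(I)\le1-e^{-|I|/K}+\varepsilon$ whenever $|I|\le t_0K$ (a *no-system*).

*Constants.* For part (i), let $C=\ln\frac{\alpha}{\alpha-1}$. The tangent to $1-e^{-t}$ at $t=C$ is $\Delta_0+k_0t$, where $k_0=e^{-C}$ and $\Delta_0=1-(1+C)e^{-C}$. We have
$$\alpha\Delta_0+\beta(\alpha)k_0=\alpha(1-e^{-C})=1.$$
Hence there are rationals $\Delta_1>\Delta_0$ and $k_1>k_0$, and an integer $Q\ge2$, with
$$1-\alpha\Delta_1-\beta k_1>1/Q. \tag{7}$$
Choose $t_0>1/k_0$ and $\varepsilon\le\Delta_1-\Delta_0$. Then every no-system satisfies
$$\mathrm{cov}(I)\le\Delta_1+k_1|I|/K\quad\text{for all }I. \tag{8}$$
For $|I|>t_0K$, this holds because the right-hand side exceeds one.

*The MDP.* Take $Q$ set systems, padded with empty sets to a common number $M$ of sets. In the initial state, action $a\in\{1,\dots,Q\}$ enters the gadget of system $a$. The common exit $\omega$ pays $1$ and leads to an absorbing state $z$. All other rewards are zero.

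Set $\gamma=1-1/(M+2)$, so that $\hat Z=\gamma^{M+1}\ge1/e$. Let
$$\tau=\hat Z(1-\Delta_1),\qquad k=\hat Zk_1,\qquad\|\delta\|=\max_aN_a(\delta)+(H^2/k)D(\delta).$$

Suppose that $a^\star$ is the only no-system. By (G1), (G2) and (8), the policy that always plays $a^\star$ has return at least
$$\hat Z\big(1-\Delta_1-k_1N_{a^\star}(\delta)\big)-H^2D(\delta)\ge\tau-k\ell(p)$$
under every $p$. Thus $\kappa^\star_\tau\le k$.

Now redirect to $z$ the groups of a $K$-set cover in every other gadget. This kernel lies in $\mathcal F(1)$. Under it, any policy earns $\hat Z\pi(a^\star)$, where $\pi(\cdot)$ is the distribution of the first action. By (7), a policy as in part (i) has
$$\pi(a^\star)>1/Q. \tag{9}$$

For parts (ii) and (iii), take $C=1$, so that $\Delta_0+k_0=1-1/e$. Replace (7) by $1-\rho(\Delta_1+k_1)>1/Q$ and by $\theta(1-\Delta_1-k_1)>1/Q$, respectively. The optimal worst-case loss over $\mathcal F(1)$ is at most $\hat Z(\Delta_1+k_1)$, so (9) holds again.

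*Deciding satisfiability.* Given formulas $\phi_1,\dots,\phi_Q$, let system $a$ encode $\bigvee_{a'\ne a}\phi_{a'}$. Run the assumed algorithm with its time bound, and discard a formula $\phi_a$ for which $\pi(a)$ is smallest. If there is no valid output, discard any formula.

This step preserves the satisfiability of the disjunction. That is clear unless exactly one formula $\phi_{a^\star}$ is satisfiable. In that case, $a^\star$ is the only no-system, and (9) prevents its removal.

Start from a list containing one formula. For each variable in turn, replace every member by its two restrictions. Then apply the discarding step to $Q$ members at a time until fewer than $Q$ remain. After the last variable, all members are constants. Since $Q$ is fixed, this decides satisfiability in polynomial time. □

### A.2. Proofs of Results in Section 4

**Lemma A.4.** *The output $(q,\lambda)$ of $\mathrm{Thin}(m,b)$ satisfies $\|\hat p-q\|\le(T+\frac12)B$, and:*

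*(i) $b^\top V^m(q)\le\lambda+2^{-T}H$;*

*(ii) $0\le\lambda\le b^\top V^m(q')$ whenever $0\le q'\le\hat p$ and $\|\hat p-q'\|\le B$.*

**Proof.** Each round changes $q$ by at most $B+B/(2T)$ in norm, which gives the first claim. Now consider one round, with current iterate $q$ and $v=V^m(q)$.

(i) Let $(w,\xi)$ be optimal in (6), and put $\bar v=(v+w)/2\ge v/2\ge0$. Averaging (5) and the constraint of (6) gives
$$\bar v\ge r^m+P_q\bar v-\tfrac12P_\xi v\ge r^m+P_{q-\xi}\bar v.$$
Hence $V^m(q-\xi)\le\bar v$, and rounding down can only decrease $V^m$. Each round therefore replaces $b^\top V^m(q)-\lambda$ by at most half of its value. Initially, this quantity is at most $H$.

(ii) Let $v'=V^m(q')$, $w=\min(v,v')$ and $\xi=[q-q']_+$. Then $0\le\xi\le\min(q,\hat p-q')$, so $\|\xi\|\le B$. Since $q'\ge q-\xi\ge0$ and $0\le w\le v$,
$$v'\ge r^m+P_{q-\xi}w\ge r^m+P_qw-P_\xi v.$$
Also $v\ge r^m+P_qw\ge r^m+P_qw-P_\xi v$. Thus $(w,\xi)$ is feasible in (6), with objective value at most $b^\top v'$. This holds in every round. □

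**Proof of Theorem 4.1.** The algorithm solves $\mathcal O(ST^2)$ linear programs. Rounding keeps the bit length of $q$ polynomial, and hence also that of $V^m(q)$. Lemma A.4 gives $\ell(p^\dagger)\le\|\hat p-q\|+\|\hat p-\bar q\|\le(2T+1)B$.

*The bound $L$ is valid.* Let $v(p)$ be the value function of $\pi$ under $p$, and let
$$m^\star=\min\{v_s(p):p\in\mathcal F(B),\ s\in\mathcal S\}\ge0.$$
For $p\in\mathcal F(B)$ and $0\le m'\le m^\star$, the vector $v=v(p)-m'\mathbf e$ is non-negative and satisfies
$$v=r^{m'}+P_pv\ge r^{m'}+P_{\min(p,\hat p)}v.$$
Therefore
$$V^m(\min(p,\hat p))\le v(p)-m'\mathbf e\qquad\text{for all }m\ge m'. \tag{10}$$

Take $m'=m^\star$ and a pair $(p,s)$ that attains $m^\star$. By (10) and Lemma A.4(ii), $\mathrm{Thin}(m,\mathbf e_s)$ returns $\lambda=0$ for every $m\ge m^\star$. Hence $\underline m\le m^\star$ throughout Step 2.

Next take $m=m'=\underline m$ in (10). Lemma A.4(ii) shows that the value $\lambda$ in Step 3 is at most $J(\pi,p)-\underline m$ for every $p\in\mathcal F(B)$.

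*The kernel $p^\dagger$ has small return.* Let $v=V^{\overline m}(\min(q,\bar q))$. Lemma A.4(i) and monotonicity give
$$v_{\bar s}\le2^{-T}H,\qquad d^\top v\le\lambda+2^{-T}H.$$
If $\overline m$ was never updated, these bounds hold because $V^H=0$.

Put $\tilde v=v+(\overline m+\gamma Hv_{\bar s})\mathbf e$. Each row of $p^\dagger$ sends additional mass at most one to $\bar s$, and $1+\gamma H=H$. Hence (5) gives
$$r^0+P_{p^\dagger}\tilde v\le v+\big((1-\gamma)\overline m+\gamma v_{\bar s}+\gamma\overline m+\gamma^2Hv_{\bar s}\big)\mathbf e=\tilde v.$$
Thus $\tilde v$ is a supersolution. Since $\overline m-\underline m=2^{-T}H$, we conclude that
$$J(\pi,p^\dagger)\le d^\top\tilde v\le L+2^{-T}(2H+H^2)\le L+\eta.\qquad\square$$

**Proof of Corollary 4.2.** Let $B_0=\eta\min_{\sigma\in\mathcal E}\|\mathbf e_\sigma\|/(SH^2)$. Run Algorithm 1 with $B_i=2^iB_0$ for $i=1,2,\dots$ until $B_i\ge\|\hat p\|$, and call the output kernels $p^i$. This takes polynomially many runs, and the last ball is all of $\mathcal P$. Set
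$$k=\max_i\ 2[\tau-J(\pi,p^i)]_+/B_i.$$
Since $\ell(p^i)\le(2T+1)B_i$, we have $k\le(4T+2)\kappa_\tau(\pi)$.

If $\ell(p)\le B_0$, then (1) gives $J(\pi,p)\ge\tau-\eta$. If $B_i/2<\ell(p)\le B_i$, then
$$J(\pi,p)\ge J(\pi,p^i)-\eta\ge\tau-\eta-k\ell(p).$$
Hence $\kappa_{\tau-\eta}(\pi)\le k$. □

**Proof of Theorem 4.3.** Put $r^m_{s,a}=r_{s,a}-(1-\gamma)m$. Run Algorithm 1 with the inequalities in (5) and (6) imposed for every action, instead of being averaged over a policy:
$$v_s\ge r^m_{s,a}+\gamma q_{s,a}^\top v,\qquad w_s\ge r^m_{s,a}+\gamma q_{s,a}^\top w-\gamma\xi_{s,a}^\top v.$$
Lemma A.4(i) and the supersolution argument for $\tilde v$ apply action by action. Thus $\ell(p^\dagger)\le(2T+1)B$ and $\mathrm{Z_N}(p^\dagger)\le L+\eta$. It remains to construct a policy that earns at least $L$ under every $p\in\mathcal F(B)$.

*Episodes.* Consider a call $\mathrm{Thin}(m,b)$, and let $q,v$ be the data of a round that attains $\lambda$. Linear programming duality provides $u\ge0$ with
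$$\sum_au_{s,a}\le n_s:=b_s+\gamma\sum_{s',a}q_{s',a,s}u_{s',a},\qquad\sum_{s,a}u_{s,a}\big(r^m_{s,a}-\gamma\xi_{s,a}^\top v\big)\ge\lambda$$
for all $\xi$ with $0\le\xi\le q$ and $\|\xi\|\le B$. The *episode* of this call is the following rule.

- In state $s$, play $a$ with probability $u_{s,a}/n_s$. With the remaining probability, or if $n_s=0$, end the episode without acting.
- After a deviation, end the episode. After any other transition $\sigma$, continue with probability $q_\sigma/\hat p_\sigma$.

Under $p\in\mathcal F(B)$, the episode continues according to the kernel $q-\xi$, where $\xi=q\circ[\hat p-p]_+/\hat p$. This $\xi$ satisfies $0\le\xi\le q$ and $\|\xi\|\le B$.

Let $\tilde w_s$ be the expected discounted sum of the rewards $r^m$ during the episode, starting from $s$. Then
$$n_s\tilde w_s=\sum_au_{s,a}\big(r^m_{s,a}+\gamma(q-\xi)_{s,a}^\top\tilde w\big),$$
and $\tilde w_s=0$ if $n_s=0$. The vector $v\ge0$ is a supersolution of this system, so $\tilde w\le v$. Summing over $s$ gives
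$$b^\top\tilde w=\sum_{s,a}u_{s,a}\big(r^m_{s,a}-\gamma\xi_{s,a}^\top\tilde w\big)\ge\lambda. \tag{11}$$

*The policy.* Begin with the episode of $\mathrm{Thin}(\underline m,d)$. If $\underline m=0$, act arbitrarily after it ends. All later rewards $r^{\underline m}$ are then non-negative.

If $\underline m>0$, then every call $\mathrm{Thin}(\underline m,\mathbf e_s)$ in Step 2 returned a positive value. Whenever an episode ends in state $s$, start the episode of that call. By (11), it has positive expected reward. In particular, it acts with positive probability, so time advances almost surely.

In both cases, summing over the episodes shows that the expected discounted sum of $r^{\underline m}$ is at least the value $\lambda$ of Step 3. This sum equals $J(\pi,p)-\underline m$, so $J(\pi,p)\ge L$. □

**Proof of Theorem 4.4.** By Raz & Safra (1997), there is $c_0>0$ such that the following two cases are NP-hard to distinguish, for systems with at most $n$ elements and at most $n$ sets:

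- some $K$ sets cover the universe;
- every cover uses more than $c_0K\ln n$ sets.

Pad the system to $M=n$ sets. The MDP has one action. It starts at the beginning of a *corridor* of $n$ zero-reward states, whose last state enters the gadget. The gadget states pay $1$, and $\omega$ is absorbing and pays $1$. Let
$$H=8(2n^2+1),\qquad B^\dagger=\tfrac{c_0}2\ln n,\qquad\|\delta\|=N(\delta)+\Lambda D(\delta),$$
where $\Lambda\ge B^\dagger H^2$ is an integer of polynomial size.

In the first case, redirect the groups of a cover to the start of the corridor. This kernel lies in $\mathcal F(1)$. The process alternates between $n$ unrewarded steps and at most $n$ rewarded steps, so its return is at most $H/2$.

In the second case, let $p\in\mathcal F(B^\dagger)$. By (G1), resetting the protected rows changes the return by at most $1$. By Markov's inequality, the random family in (G2) has at most $c_0K\ln n$ members with probability at least $1/2$. Such a family leaves an element uncovered, so $1-\mathbb E\,\mathrm{cov}(I)\ge1/(2n)$.

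After the reset, each stay in the corridor lasts at most $n$ steps and ends by entering the gadget at a uniform element. It is therefore the last stay with probability at least $1/(2n)$. The expected number of unrewarded steps is thus at most $2n^2$, and
$$J(\pi,p)\ge H-2n^2-1=7H/8.$$

Suppose that Theorem 4.1 held with a factor of at most $B^\dagger$, and take $B=1$ and $\eta=H/8$. Then $L\le H/2$ in the first case and $L\ge3H/4$ in the second, so the cases could be distinguished.

For Corollary 4.2, take $\tau=7H/8\le J(\pi,\hat p)$. Then $\kappa_{\tau-\eta}(\pi)\ge H/4$ in the first case and $\kappa_\tau(\pi)\le H/B^\dagger$ in the second. Any factor below $B^\dagger/4$ would distinguish them. Since $\ln H=\mathcal O(\ln n)$, both claims follow. □

## B. Limitations

Our distances charge only for removed probability mass. They do not include the KL divergence or entrywise $L_q$ norms with $q>1$, which also charge for where the mass is placed. The lower bounds use norms that tie several rows together. They establish optimality for the whole class, but do not exclude better factors for a particular norm such as $L_1$. Finally, the results are theoretical, and we report no experiments.
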